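# The Price of Group-Conditional Anytime Validity on Streaming Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The true miscoverage rate of a prediction set is its probability of a miss, given the past and the current feature. Without assumptions on the data, this rate can be controlled on average over time, but not at every step. We determine the cost of the natural guarantee in between: control of the true average at all times and within every sufficiently large group from a class $\mathcal G$. Among procedures that give this guarantee for every data-generating process, the smallest efficiency loss over $n$ steps, on streams whose features pass through $K$ regimes, has exact order $\min\{1,\sqrt{D_K/n}\}$. Here $D_K$ grows from the VC dimension of $\mathcal G$ at $K=1$ to its Littlestone dimension. The bounds match for every class, without logarithmic factors, and allow dependent features. In contrast, the cost of controlling the realized misses is bounded through the VC dimension under any number of exogenous shifts. True and realized coverage are therefore different problems. For half-spaces in $\mathbb R^d$, the first costs $\sqrt{dK/n}$ and the second at most $\sqrt{d/n}$.

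## 1 Introduction

A grid operator who relies on load intervals needs them to work on cold days, and a clinician needs a monitor to work when the heart rate is high. An average over the whole stream gives neither assurance. The relevant situations are defined by the features, and they are often identified only after the data have been seen.

Let $Z_t$ indicate that the prediction set at time $t$ misses, and let $\nu_t$ be the conditional probability of this miss. Fang (2026) proves that, under unknown distributional shifts, bounded sets cannot guarantee $\nu_t\le\alpha$ at each step, whereas running and rolling averages of $\nu_t$ can be held below $\alpha$ at all times. That paper asks how much conservativeness is needed, and what is gained if shifts are infrequent. Its results also raise a more basic question. For one time average, the true and the realized rates differ only by a martingale fluctuation. Does this remain so as the guarantee moves towards conditional validity?

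We answer these questions for averages over groups. Each shift in the features can add to the price of controlling the true rate, even when the prediction errors are independent and identically distributed (IID) and the shifts add nothing to the price of controlling the realized rate.

**Related Literature.** A first branch of the literature studies coverage within groups. For IID data, Barber et al. (2021) show that the VC dimension of the class decides whether it is attainable. For streams, Bastani et al. (2022), Ramalingam et al. (2025) and Bharti et al. (2026) control the realized misses within finitely many groups, extending the marginal guarantee of Gibbs and Candès (2021). Gui et al. (2026) find the cost, on IID data, of enforcing a marginal realized guarantee on every sequence. We adopt their measure of efficiency, the disagreement with an oracle.

A second branch studies martingale laws of large numbers that hold uniformly over a class. Their worst-case rate is set by the Littlestone dimension (Rakhlin et al., 2015; Alon et al., 2021), which is infinite even for half-lines. For a related target, the averaged conditional distribution function, Mineiro and Howard (2023) and Hultberg et al. (2026) construct bands that are always valid and are narrow on favourable data.

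A third branch studies online classification with $K$ feature distributions. Wu, Grama and Szpankowski (2023) bound the regret by $O(\sqrt{nK\,\mathrm{VC}\log n})$ for a range of $K$, with a lower bound for particular classes. Aberlé et al. (2026) introduce a dimension that interpolates between the VC and Littlestone dimensions. They show that it determines, within a factor $\log n$, the number of mistakes in noiseless learning under shifts. The dimension below is of this kind, and we claim no novelty for it. Our contributions are its role in coverage, a lower bound for all valid procedures, and a matching confidence sequence that is valid without assumptions.

**Targets and Inferential Goals.** A group is an indicator function $g$ of the features, and $N_\tau(g)=\sum_{t\le\tau}g(X_t)$ is its size at time $\tau$. For a minimal share $\theta$, we require under every data-generating process that

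$$
\mathbb P\Big(\forall\tau\ge1,\ \forall g\in\mathcal G\text{ with }N_\tau(g)\ge\theta\tau:\ \ \frac1{N_\tau(g)}\sum_{t\le\tau}g(X_t)\nu_t\le\alpha\Big)\ge1-\delta. \tag{1}
$$

Subject to (1), the sets should be close to the oracle sets whenever only the features shift.

**Methods.** For the lower bound, we write one law of the data as a mixture in two ways. In the first, every component has IID prediction errors. In the second, the true miscoverage is concentrated on a group whose realized misses look normal. A valid procedure must satisfy (1) in both representations.

For the upper bound, we measure the number of bits needed to describe group memberships sequentially along sparse subsamples of the stream. These code lengths are observable. Chaining over the sampling rates turns them into a confidence sequence for all groups, which we combine with a feasibility check as in Fang (2026).

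**Paper Structure.** Section 2 defines the dimension. Section 3 gives the set-up and the lower bound (Theorem 3.1). Section 4 gives the confidence sequence (Theorem 4.1), the procedure (Theorem 4.2), the main result (Theorem 4.3) and the comparison with realized coverage (Proposition 4.1). Section 5 concludes. All proofs are in the appendices.

## 2 Warmup: Dimensions of a Class of Groups

Throughout, $\mathcal G$ is a countable class of Borel functions $g:\mathbb R^d\to\{0,1\}$ that contains the constant $1$ and is closed under $g\mapsto1-g$. Countability serves only to ensure measurability. For $V\subseteq\mathcal G$, a finite set $S\subset\mathbb R^d$ and $y\in\{0,1\}^S$, write $V_{S,y}=\{g\in V:g|_S=y\}$.

**Definition 2.1.** Put $D_k(\emptyset)=-\infty$. For $V\ne\emptyset$, put $D_0(V)=0$ and

$$
D_k(V)=\sup_{S\text{ finite}}\Big\{|S|+\min_{y\in\{0,1\}^S}D_{k-1}(V_{S,y})\Big\}.
$$

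We abbreviate $D_K=D_K(\mathcal G)$.

Thus $D_K$ counts the membership questions that can be posed in $K$ rounds so that every sequence of answers is possible. The quantity $D_k(V)$ is non-decreasing in $k$ and in $V$, and $D_1\ge1$ is the VC dimension. The Littlestone dimension $\mathrm{Ldim}$ is the same count with one question per round and no limit on the rounds. Each round involves a shattered set, whose points can also be posed one at a time. Hence

$$
\min\{K,\mathrm{Ldim}\}\le D_K\le\min\{KD_1,\mathrm{Ldim}\}. \tag{2}
$$

**Example 1.** For half-spaces with rational coefficients, $dK\le D_K\le(d+1)K$. The upper bound is (2). For the lower bound, the half-spaces $\{\sum_ix_i/c_i\le1\}$ allow a separate bisection of each positive coordinate axis in every round. For half-lines with $M$ permitted cut points, $D_K$ has order $\min\{K,\log(2M)\}$. ∎

We use four classical facts. Let $\mathcal W\subseteq\{0,1\}^m$ have VC dimension at most $a$.

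- **(F1)** If $1\le a\le m$, then $|\mathcal W|\le(em/a)^a$ (Sauer, 1972).
- **(F2)** Join two elements of $\mathcal W$ if they differ in exactly one coordinate. This graph has an orientation with all out-degrees at most $a$ (Haussler et al., 1994).
- **(F3)** If $\xi_1,\dots,\xi_m\in[-1,1]$ are independent and centred and $a\ge1$, then $\mathbb E\max_{y\in\mathcal W}|\sum_sy_s\xi_s|\le C\sqrt{ma}$ for a universal $C$ (symmetrization and Dudley, 1978).
- **(F4)** The standard optimal algorithm predicts $g(x_v)$ from $x_v$ and the earlier labelled points. It makes at most $\mathrm{Ldim}$ errors, for every $g\in\mathcal G$ and every sequence (Littlestone, 1988).

## 3 Set-up

Observations $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ arrive sequentially. A procedure may use a random seed $\zeta$ that is independent of the data. Let $\mathcal F_{t-1}$ be generated by $\zeta$, the observations before time $t$, and $X_t$. From this information the procedure issues a measurable set $\mathcal C_t$ of any shape. It *abstains* if $\mathcal C_t=\mathbb R$.

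### 3.1 Targets

The miss indicator and the true miscoverage rate are

$$
Z_t=\mathbb 1\{Y_t\notin\mathcal C_t\},\qquad \nu_t=\mathbb E[Z_t\mid\mathcal F_{t-1}].
$$

Fix $\alpha\in(0,1/2]$, $\delta\in(0,1/10]$ and $\theta\in(0,1/4]$. A procedure is *valid* if it satisfies (1) under every law of the data sequence. The group $g=1$ gives the running guarantee of Fang (2026).

### 3.2 Inferential Goals

Validity is required everywhere, and efficiency is evaluated on streams that have a natural oracle. Let $\hat f$ be a fitted model and $R_t=|Y_t-\hat f(X_t)|$ the score. Fix $A\ge0$ and $\kappa\in(1,2)$. The class $\mathcal P_K$ consists of the processes with the following two properties.

- **(R1)** Given $\mathcal F_{t-1}$, the score $R_t$ has a fixed continuous distribution function $F$.
- **(R2)** Time is divided into at most $K$ deterministic intervals, called regimes. Each regime has a law $Q$ such that, whenever $t+1,\dots,t+i$ lie in that regime,
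$$
\mathbb E\,\big\|\mathbb P(X_{t+i}\in\cdot\mid X_1,\dots,X_t)-Q\big\|_{\mathrm{TV}}\le A\,i^{-\kappa}.
$$

The function $F$, the regimes and their laws are unknown. The features may include lagged responses. Independent features whose law changes at most $K-1$ times satisfy (R2) with $A=0$.

Under (R1), let $F(q)=1-\alpha$. The oracle set $\mathcal C_t^*=[\hat f(X_t)\pm q]$ has true miscoverage exactly $\alpha$ at every step. Write $Z_t^*$ for its miss indicator. The *efficiency loss* is

$$
L_n=\frac1n\sum_{t\le n}\phi_t,\qquad \phi_t=\mathbb P(Z_t\ne Z_t^*\mid\mathcal F_{t-1}).
$$

We always have $\phi_t\ge|\nu_t-\alpha|$, with equality for intervals centred at $\hat f(X_t)$ and for abstentions. Our goal is to find the *price of validity*

$$
\mathcal L_n(\mathcal G,K)=\inf\big\{r:\ \text{some valid procedure has }P(L_n\le r)\ge1-\delta\text{ for all }P\in\mathcal P_K\big\}.
$$

### 3.3 An Impossibility Result

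The next example shows how the true rate can exceed the realized rate without leaving a trace in the data.

**Example 2.** Let the scores be IID, and let $J_t\in\{0,1\}$ be independent fair bits. Put $\sigma_t=\mathbb 1\{J_t=Z_t^*\}$. Starting from $[0,1]$, let $X_t$ be the midpoint of the current interval. Keep the right half if $\sigma_t=1$ and the left half otherwise. After $n$ steps, some half-line $g$ has $g(X_t)=\sigma_t$ for all $t\le n$.

The bits $\sigma_t$ are fair and independent of the scores. The oracle therefore has $\nu_t=\alpha$, and its realized miscoverage within $g$ tends to $\alpha$.

Now fix the values of $(J_t,J_tR_t)_{t\ge1}$. The conditional law is again a data-generating process, and under it the oracle has $\nu_t=J_tZ_t^*+(1-J_t)\alpha$. For almost all such values, $g$ contains about half of the stream, and its true average miscoverage tends to $2\alpha-\alpha^2$. ∎

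The same mechanism constrains every procedure, including those that adapt, randomize or abstain.

**Theorem 3.1.** There are $c>0$ and $n_0$, depending only on $\alpha$, with the following property. For every $\mathcal G$, $K\ge1$, $n\ge n_0$, continuous score distribution $F$ and valid procedure, there is a $P\in\mathcal P_K$ under which, with probability at least $1/4$,

$$
L_n\ge c\qquad\text{or}\qquad\frac1n\sum_{t\le n}\nu_t\le\alpha-c\min\Big\{1,\sqrt{D_K/n}\Big\}.
$$

Under $P$, the features are independent, and the scores are IID with law $F$ and independent of the features.

So a valid procedure either departs from the oracle by a constant amount, or is conservative by the stated amount on average over the whole stream. Knowing $F$ does not help.

## 4 Theory and Methods

A *decoder* is a measurable rule that reads points $x_1,x_2,\dots$ and outputs one bit after each. Appendix A.1 constructs a countable family of decoders $\pi$ with weights $w(\pi)$ that sum to one. The family depends only on $\mathcal G$. The code length of $g$ along $x_1,\dots,x_m$ is

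$$
\ell(g;x_1,\dots,x_m)=-\log_2\sum\big\{w(\pi):\ \pi\text{ outputs }g(x_1),\dots,g(x_m)\text{ on }x_1,\dots,x_m\big\}.
$$

For $j\ge0$, cut time into consecutive blocks of length $4^j$. Let $T_v$ be uniform on block $v$, independently over $v$ and of the data. With the features held fixed, define

$$
H_j(\tau)=1+\mathbb E_T\max_{g\in\mathcal G}\ell(g;X_{T_1},\dots,X_{T_m}),\qquad m=\lfloor\tau/4^j\rfloor.
$$

Choose $\delta_j>0$ with $\sum_{j\ge0}\delta_j\le\delta$, and put $\lambda_j=\log(4/\delta_j)$. The scaled margin is

$$
\Omega_\tau=\tau\wedge\min_{0\le i\le k}\Big\{4^iH_i(\tau)+\sum_{j=i}^k2^j\big(2H_j(\tau)+\lambda_j\big)+\frac{\tau}{2^{k+3}}\Big\}. \tag{3}
$$

It is non-decreasing in $\tau$. It depends only on $X_1,\dots,X_\tau$, so it is known before $Y_\tau$ is revealed.

**Theorem 4.1 (Confidence sequence for all groups).**

(1) For every process and every procedure, with probability at least $1-\sum_j\delta_j$,
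$$
\Big|\sum_{t\le\tau}g(X_t)(\nu_t-Z_t)\Big|\le\Omega_\tau\qquad\text{for all }\tau\ge1\text{ and }g\in\mathcal G.
$$

(2) Suppose that (R2) holds and $D_K\le D\le\tau$. Let $k$ be the largest integer with $4^k\le\tau/D$. Then, with $C$ depending only on $A$ and $\kappa$,
$$
\mathbb E\,\Omega_\tau\le C\sqrt{\tau D}+\sum_{j\le k}2^j\lambda_j.
$$

For instance, take $\delta_j=\delta/\{(j+1)(j+2)\}$ and $D=D_K+\log\{\log(e\tau)/\delta\}$. Part (2) and the bound $\Omega_\tau\le\tau$ give

$$
\mathbb E\,\Omega_\tau\le C\sqrt{\tau\{D_K+\log\log(e\tau)+\log(1/\delta)\}}.
$$

A single confidence sequence, valid for every process, thus adapts to the number and timing of the shifts and to the dependence.

### 4.1 True Group Miscoverage Rate

**Algorithm 1 (Anytime Valid Conformal Prediction for Groups).**

*Input:* error levels $(\delta_j)$ and a non-increasing sequence $\Delta_t\ge0$.

For $t=1,2,\dots$:

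1. Observe $X_t$, compute $\Omega_t$, and set $\eta_t=\max\{\alpha-\Delta_t,0\}$.
2. Let $\hat q_t$ be the $\lceil(1-\eta_t)t\rceil$-th smallest of $R_1,\dots,R_{t-1},+\infty$. The candidate set is $[\hat f(X_t)\pm\hat q_t]$.
3. *Feasibility check.* Issue the candidate if
$$
\sum_{s<t}g(X_s)Z_s+1+\Omega_t\le\alpha\max\{N_t(g),\theta t\}\qquad\text{for all }g\in\mathcal G. \tag{4}
$$
Otherwise abstain.
4. Observe $Y_t$, and record $R_t$ and $Z_t$.

**Theorem 4.2.**

(1) Algorithm 1 is valid for every choice of its inputs.

(2) Let $D_K\le n$, and let $j_*$ be the largest integer with $4^{j_*}\le n/D_K$. Take
$$
\delta_j=\frac\delta6\,2^{-|j-j_*|},\qquad\Delta_t=C_0\sqrt{\frac{D_K}n}\Big(\frac nt\Big)^{3/4},
$$
where $C_0$ is sufficiently large in terms of $\delta,\theta,A,\kappa$. Under every $P\in\mathcal P_K$, with probability at least $1-\delta$, the issued set equals the candidate at all times $t\le n$, and $L_n\le5C_0\sqrt{D_K/n}$.

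The values of $n$ and $K$ affect only efficiency. The guarantee (1) continues to hold after time $n$, after further shifts, and under arbitrary changes in the responses.

Theorems 3.1 and 4.2 together give the main result.

**Theorem 4.3 (The price of validity).** For every class $\mathcal G$, every $K\ge1$ and every $n\ge n_0(\alpha)$,

$$
c\,\min\Big\{1,\sqrt{D_K/n}\Big\}\ \le\ \mathcal L_n(\mathcal G,K)\ \le\ C\,\min\Big\{1,\sqrt{D_K/n}\Big\},
$$

where $c>0$ depends only on $\alpha$, and $C$ only on $\delta,\theta,A,\kappa$.

With one regime, protection against all possible shifts costs only the VC rate familiar from IID data. With no limit on the number of regimes, the price vanishes if and only if $\mathrm{Ldim}<\infty$, by (2). For a class of finite VC dimension and infinite Littlestone dimension, it vanishes if and only if $K=o(n)$.

### 4.2 Realized Group Miscoverage Rate

**Proposition 4.1.** Run Algorithm 1 with $\Omega_t$ replaced by $0$.

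(1) On every sample path, the inequalities in (1) hold with $Z_t$ in place of $\nu_t$.

(2) Suppose that (R1) holds and that the scores are independent of the feature sequence, which is otherwise arbitrary. Let $D_1\le n$ and $\Delta_t=C_0\sqrt{D_1/n}\,(n/t)^{3/4}$, with $C_0$ sufficiently large in terms of $\delta,\theta$. Then $L_n\le5C_0\sqrt{D_1/n}$ with probability at least $1-\delta$.

Part (2) covers all processes used in Theorem 3.1, so the two guarantees separate on the same streams. For half-lines in a single feature with $K=n$, the realized guarantee costs $O(n^{-1/2})$, while the cost of the true guarantee is bounded away from zero.

## 5 Discussion

True miscoverage can be controlled over rich classes of groups without assumptions on the data, and Theorem 4.3 gives the order of the price for each class. The price depends on how many membership questions the shifting features can pose adaptively. Realized coverage does not reflect this quantity. In particular, an audit that finds the correct number of misses in every group need not show that the sets were reliable in every group.

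The results have three limitations. First, they are information-theoretic: the constants are not optimized, and we give no efficient way to compute (3). Second, efficiency is evaluated under (R1). Validity holds for any candidate sets, but we do not study how to learn good candidates when the score distribution changes. Third, the margin adapts to $K$, whereas the optimal levels $\eta_t$ use $D_K$ and $n$. We leave open the cost of adapting the levels as well.

## Appendix A: Derivations

### A.1 Construction of the Decoders

**Lemma A.1.** Let $k\ge1$, $0\le D_k(V)<\infty$ and $a\ge0$. For every finite $S$, the set
$$
\mathcal W(V,k,a,S)=\{y\in\{0,1\}^S:D_{k-1}(V_{S,y})\ge D_k(V)-a\}
$$
has VC dimension at most $a$.

*Proof.* Suppose that it shatters $S'\subseteq S$. By monotonicity, $D_{k-1}(V_{S',y'})\ge D_k(V)-a$ for every $y'\in\{0,1\}^{S'}$. Definition 2.1 then gives $D_k(V)\ge|S'|+D_k(V)-a$. ∎

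Order each finite $S$ lexicographically. For each set of binary patterns, fix an orientation of the graph in (F2) that minimizes the largest out-degree.

A decoder is specified by four objects:

- lengths $(m_1,\dots,m_k)$, which are non-negative integers;
- allowances $(a_1,\dots,a_k)$, which are non-negative integers;
- a finite set $\mathcal B$ of skipped positions;
- a finite set $\mathcal E$ of flipped positions.

At each position it forms a guess. It outputs the guess outside $\mathcal E$ and the opposite bit on $\mathcal E$. Describing labels through the errors of a learner follows Ben-David et al. (2009).

If $k=0$, the guess comes from the algorithm in (F4), fed with the earlier outputs.

If $k\ge1$, positions in $\mathcal B$ receive the guess $0$ and are otherwise ignored. The remaining positions are divided, in order, into segments of lengths $m_1,\dots,m_k$. Suppose that the current point $x$ is in segment $i$. Let $V_{i-1}$ consist of the groups that agree with the outputs on all earlier segments. Let $S$ be the set of distinct points seen so far in segment $i$, including $x$.

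1. If $x$ has appeared earlier in the segment, guess its latest output.
2. Otherwise, consider the patterns in $\mathcal W(V_{i-1},k-i+1,a_i,S)$ that agree with the outputs on $S\setminus\{x\}$. If there is one, guess its value at $x$. If there are two, guess the value of the head of the edge between them.

Whenever these instructions are undefined, the guess is $0$. The decoders are measurable, because $\mathcal G$ is countable and $D_k(V)\ge r$ holds if and only if it holds for a finite subset of $V$. The same is true of the Littlestone dimension.

Give a list $(u_1,\dots,u_L)$ of non-negative integers, with $L\ge0$, the weight
$$
2^{-L-1}\prod_{i\le L}\frac1{(u_i+1)(u_i+2)}.
$$
These weights sum to one. Encode a finite set by its successive differences, and give a decoder the product of the weights of its four lists. Lists that do not specify a decoder yield the constant output $0$. Every finite bit sequence can be produced by a choice of $\mathcal E$, so code lengths are finite.

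For fixed $m$, let $\psi(L)=L\log_2(2+m/L)$ and $\psi(0)=0$. This function is concave, non-decreasing and subadditive, and $\psi(L)\ge L$. By Jensen's inequality, a list with at most $L$ entries and sum at most $m$ has

$$
-\log_2(\text{weight})\le1+3\psi(L). \tag{A.1}
$$

### A.2 Derivation of the Code Length Bound

The permutation argument below follows Haussler et al. (1994) and Wu, Heidari, Grama and Szpankowski (2023). Lemma A.1 lets us charge each regime only for the dimension that it uses up.

**Lemma A.2.** Let $D_K\le m$, $0\le\mu\le m$ and $\gamma\in(0,1/2)$. Let $U'_1,\dots,U'_m$ be independent, with a law that changes at most $K-1$ times. Let $U_1,\dots,U_m$ differ from them in at most $K+\mu$ positions in expectation. Then
$$
\mathbb E\max_g\ell(g;U_1,\dots,U_m)\le C_\gamma\,m^\gamma\big(D_K^{1-\gamma}+\mu^{1-\gamma}\big).
$$

*Proof.* Write $D=D_K$. For $0<L\le m$,
$$
\psi(L)\le\psi(\psi(L))\le L\log_2^2(2+m/L)\le C_\gamma m^\gamma L^{1-\gamma}. \tag{A.2}
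$$

If $\mathrm{Ldim}<K$, then $D=\mathrm{Ldim}$ by (2). A decoder with $k=0$ and $|\mathcal E|\le D$ reproduces $g$, so (A.1) and (A.2) give the claim. From now on, assume $\mathrm{Ldim}\ge K$. Then $K\le D$.

*Step 1: a fixed set of skipped positions.* Fix $\mathcal B\subseteq\{1,\dots,m\}$. The points $U'_v$ with $v\notin\mathcal B$ form $K$ independent IID segments of deterministic lengths $m_i\ge0$. Condition on the multiset of points in each segment. The orders within the segments are then independent and uniform.

Fix a group $g$. Let $V_i$ consist of the groups that agree with $g$ on the first $i$ segments, and put
$$
a_i=D_{K-i+1}(V_{i-1})-D_{K-i}(V_i).
$$
Then $a_i\ge0$ and $\sum_ia_i=D$. Neither $V_i$ nor $a_i$ depends on the orders. Use the decoder with these lengths and allowances, flipping exactly its wrong guesses. Let $M(g,\mathcal B)$ count the wrong guesses outside $\mathcal B$.

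If $S$ is a set of points from segment $i$, then $(V_{i-1})_{S,g|_S}\supseteq V_i$. Hence $g|_S\in\mathcal W(V_{i-1},K-i+1,a_i,S)$.

Reveal segment $i$ backwards. Given the points after position $s$, the multiset of the first $s$ points is known, and the point at position $s$ is a uniform draw from it. This draw determines whether the guess at position $s$ is wrong. An error requires that the point occurs only once in the multiset, and that an edge in its direction leaves $g|_S$. By Lemma A.1 and (F2), at most $a_i$ points qualify.

The conditional error probability is therefore at most $\min\{1,a_i/s\}\le2a_i/(a_i+s)$. By Jensen's inequality, these bounds sum to at most
$$
2\sum_{i:a_i>0}a_i\log(1+m_i/a_i)\le2D\log(1+m/D)\le2\psi(D).
$$
Since $1+(e-1)p\le e^{2p}$, the conditional expectation of $e^{M(g,\mathcal B)}$ is at most $e^{4\psi(D)}$.

The count $M(g,\mathcal B)$ depends on $g$ only through its values on the points. By (F1) and $D_1\le D$, there are at most $e^{2\psi(D)}$ such patterns. Thus
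$$
\mathbb E\exp\{\max_gM(g,\mathcal B)\}\le e^{6\psi(D)}. \tag{A.3}
$$

*Step 2: the actual skipped positions.* Let $\mathcal B^*=\{v:U_v\ne U'_v\}$ and $z=\psi(D)+\psi(\mu)\ge1$. Then $\mathbb E|\mathcal B^*|\le D+\mu\le z$. Write $w(\mathcal B)$ for the weight of a set. By (A.1) and concavity, $\mathbb E[-\log_2w(\mathcal B^*)]\le4z$.

Sum (A.3) against $w(\mathcal B)$, keep only the term $\mathcal B=\mathcal B^*$, and apply Jensen's inequality. This gives $\mathbb E\max_gM(g,\mathcal B^*)\le10z$.

A decoder that skips $\mathcal B^*$ makes the same guesses on $U$ as on $U'$. It reproduces $g$ on $U$ with at most $M(g,\mathcal B^*)+|\mathcal B^*|$ flips. Its lengths and allowances have $K\le D$ entries each, with sums at most $m$. By (A.1) and concavity,
$$
\mathbb E\max_g\ell(g;U_1,\dots,U_m)\le2\{1+3\psi(D)\}+4z+1+3\psi(11z).
$$
Subadditivity and (A.2) complete the proof. ∎

## Appendix B: Proofs

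### B.1 Proof of Theorem 3.1

Put $D=\min\{D_K,n\}$ and $D_*=(3456/\alpha)^2$, and define $c_0$ by $\sqrt{22c_0}=\alpha/216$. In all constructions, $Y_t=\hat f(X_t)+R_t$ with $R_t$ IID from $F$.

Let $p_t$ be the probability that $\mathcal C_t$ misses $\hat f(X_t)+R$ for a fresh score $R\sim F$. Under (R1), this is the true miscoverage rate. The quantities $\phi_t$ and $L_n$ are also computed under $F$ throughout. It suffices to find $P$ under which, with probability at least $1/4$,

$$
L_n>c_0\qquad\text{or}\qquad\sum_{t\le n}(\alpha-p_t)\ge c\sqrt{nD}. \tag{B.1}
$$

**Case 1: $D\ge D_*$.**

*Step 1: the regular processes.* Suppose that $D_k(V)\ge r$ for integers $k\ge1$ and $r\ge0$. Then some $S$ with $|S|\le r$ has $D_{k-1}(V_{S,y})\ge r-|S|$ for all $y$. Indeed, take a witness in Definition 2.1, and pass to a subset of size $r$ if it is larger.

Iterating from $(V,k,r)=(\mathcal G,K,D)$ gives, for each $\sigma\in\{0,1\}^D$:

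- a partition of $\{1,\dots,D\}$ into at most $K$ consecutive non-empty *rounds*;
- points $x_1(\sigma),\dots,x_D(\sigma)$;
- a group $g_\sigma$ with $g_\sigma(x_i(\sigma))=\sigma_i$ for all $i$.

The extent and the points of each round depend only on the bits of earlier rounds.

Assign the times $\lfloor na/D\rfloor<t\le\lfloor na'/D\rfloor$ to the round $\{a+1,\dots,a'\}$. At these times, draw $I_t$ independently and uniformly from the round, and set $X_t=x_{I_t}(\sigma)$. After time $n$, continue with the last round. This defines $P_\sigma\in\mathcal P_K$. Let $\mathbb P$ be the mixture over a uniform $\sigma$. It is enough to prove (B.1) with probability at least $1/4$ under $\mathbb P$.

Call $\{t\le n:I_t=i\}$ cell $i$, and let $n_i$ be its size. Put $g_t=g_\sigma(X_t)=\sigma_{I_t}$. Given $\sigma$, each $n_i$ is binomial with mean at most $2n/D$. Hence $\mathbb E\sum_in_i^2\le6n^2/D$.

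The bit $\sigma_i$ is fair given $\sigma_1,\dots,\sigma_{i-1}$ and $n_1,\dots,n_i$. Therefore $\sum_tg_t-n/2=\sum_i(\sigma_i-1/2)n_i$ has second moment at most $3n^2/(2D)$. Outside an event of probability at most $24/D+1/10\le1/5$,

$$
\frac n4\le\sum_{t\le n}g_t\le\frac{3n}4\qquad\text{and}\qquad\sum_in_i^2\le\frac{60n^2}D. \tag{B.2}
$$

By Hölder's inequality, (B.2) implies

$$
\sum_i\sigma_i\sqrt{n_i}\ \ge\ \frac{(\sum_i\sigma_in_i)^{3/2}}{(\sum_in_i^2)^{1/2}}\ \ge\ \frac{\sqrt{nD}}{62}. \tag{B.3}
$$

*Step 2: a second representation.* Let $J_t\in\{0,1\}$ be independent fair bits, and put $\varepsilon_t=(2J_t-1)(2Z_t^*-1)$. These are IID fair signs, independent of all scores.

Generate the rounds in order. At the end of a round, set each of its bits $\sigma_i$ to $1$ or $0$ according as the signs in cell $i$ have a positive or a negative sum. Break ties with a fair coin. Majority votes of this kind appear in the regret lower bound of Ben-David et al. (2009). Here the signs are hidden from the procedure.

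Given the scores and the seed, a configuration of $\sigma$ and $(\varepsilon_t,I_t)_{t\le n}$ has probability
$$
2^{-n}\prod_{t\le n}\frac1{|\text{round of time }t|}\ \prod_{i\le D}\chi_i.
$$
Here $\chi_i$ is $1$, $1/2$ or $0$ according as the vote in cell $i$ agrees with $\sigma_i$, is tied, or disagrees. Summing over the signs replaces $2^{-n}\prod_i\chi_i$ by $2^{-D}$. So $\sigma$ and the data have exactly the law $\mathbb P$.

Let $\mathcal A$ be generated by $\zeta$, $\sigma$, $(I_t)$ and $(R_t)$. The formula also shows that, given $\mathcal A$, the sign vectors of different cells are independent. Each is distributed as a vector of fair signs conditioned on the outcome of its vote.

*Step 3: two uses of validity.* Condition on $(J_t,J_tR_t)_{t\ge1}$. The conditional law of the data is a data-generating process, and the seed remains independent of it.

If $J_t=1$, then $Y_t$ is a fixed function of $X_t$. If $J_t=0$, then $R_t$ has law $F$ given $\mathcal F_{t-1}$, because the features up to time $t$ do not use $R_t$. The true miscoverage rate under this process is therefore $p_t+J_t(Z_t-p_t)$.

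Apply (1) under these conditional laws and under each $P_\sigma$, and integrate. The guarantee is simultaneous over groups, so it covers $g_\sigma$ and $1-g_\sigma$ whenever (B.2) holds. On (B.2), outside an event of probability at most $2\delta$,
$$
\sum_{t\le n}g_t\{p_t+J_t(Z_t-p_t)-\alpha\}\le0\qquad\text{and}\qquad\sum_{t\le n}(1-g_t)(p_t-\alpha)\le0.
$$
Add these inequalities and use $2J_t=1+\varepsilon_t(2Z_t^*-1)$. With $u_t=(2Z_t^*-1)(Z_t-p_t)\in[-1,1]$, we obtain

$$
2\sum_{t\le n}(\alpha-p_t)\ \ge\ \sum_{t\le n}g_t(Z_t-p_t)+\sum_{t\le n}g_t\varepsilon_tu_t. \tag{B.4}
$$

*Step 4: the fluctuations in (B.4).* The first sum on the right is a martingale under each $P_\sigma$, with second moment at most $n$.

In the second sum, $g_t$ and $u_t$ are $\mathcal A$-measurable. For distinct $t,t'$ in one cell, $\mathbb E[\varepsilon_t\varepsilon_{t'}\mid\mathcal A]=0$. Indeed, reversing all signs in the cell and its tie-breaking coin reverses the vote and preserves the product. The conditional variance of the second sum is thus at most $n$.

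By Chebyshev's inequality, outside an event of probability at most $1/8$, the right side of (B.4) is at least $\Lambda-8\sqrt n$, where
$$
\Lambda=\mathbb E\Big[\sum_{t\le n}g_t\varepsilon_tu_t\ \Big|\ \mathcal A\Big]=\sum_{i:n_i>0}\sigma_i\,\beta(n_i)\sum_{t\in\text{cell }i}u_t .
$$
Here $\beta(N)$ is the expected absolute value of the average of $N$ fair signs. The second and fourth moments give $(3N)^{-1/2}\le\beta(N)\le N^{-1/2}$.

*Step 5: the mean.* Let $e_t=|Z_t-Z_t^*|+|p_t-\alpha|\le2$. Since $\alpha\le1/2$,
$$
u_t\ge|Z_t^*-\alpha|-e_t\ge\alpha-e_t.
$$
Moreover, $n_i^{-1/2}\sum_{\text{cell }i}e_t\le(2\sum_{\text{cell }i}e_t)^{1/2}$. On (B.2), inequality (B.3) and the Cauchy–Schwarz inequality give
$$
\Lambda\ge\frac{\alpha\sqrt{nD}}{108}-\Big(2D\sum_{t\le n}e_t\Big)^{1/2}.
$$

The indicators $b_t=\mathbb 1\{\sum_{s\le t}\phi_s\le c_0n\}$ are predictable, so
$$
\mathbb E\sum_{t\le n}b_t|Z_t-Z_t^*|=\mathbb E\sum_{t\le n}b_t\phi_t\le c_0n.
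$$
By Markov's inequality, outside an event of probability at most $1/10$, the inequality $L_n\le c_0$ implies $\sum_te_t\le11c_0n$. In that case $\Lambda\ge\alpha\sqrt{nD}/216$.

Since $D\ge D_*$, we have $8\sqrt n\le\alpha\sqrt{nD}/432$. Hence (B.1) holds with $c=\alpha/864$, outside events of total probability at most $1/5+2\delta+1/8+1/10<3/4$.

**Case 2: $D<D_*$.**

Take a constant feature. Conditioning on all scores gives a deterministic process, whose true miscoverage rate is $Z_t$. Validity for $g=1$ implies $\sum_{t\le n}Z_t\le\alpha n$ with probability at least $1-\delta$. On this event,
$$
\sum_{t\le n}(\alpha-p_t)\ge\sum_{t\le n}(Z_t^*-\alpha)+\sum_{t\le n}\{(Z_t-Z_t^*)-(p_t-\alpha)\}.
$$
By the central limit theorem, for $n\ge n_0(\alpha)$ the first sum is at least $\alpha\sqrt n/5$ with probability at least $2/5$.

The terms of the second sum are martingale differences with conditional variances at most $\phi_t$. Multiply them by the indicators $b_t$ of Step 5 and apply Chebyshev's inequality. Outside an event of probability at most $1/20$, the inequality $L_n\le c_0$ implies that the second sum is at least $-\sqrt{20c_0n}\ge-\alpha\sqrt n/10$.

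Thus (B.1) holds with $c=\alpha/(10\sqrt{D_*})$, with probability at least $2/5-\delta-1/20\ge1/4$. Taking the smallest of $c_0$ and the two values of $c$ proves the theorem. ∎

### B.2 Proof of Theorem 4.1

Part (1) chains randomized approximations, as in Audibert and Bousquet (2007) and Alon et al. (2021). Here the quality of the approximations is read off the observed features.

**(1)** Let $\Pi_j$ be the law of $(T,\pi)$, where $T$ is the subsample with block length $4^j$, and $\pi$ is an independent decoder drawn with weights $w$. Each pair defines a binary sequence $h=(h_t)$ as follows. For $t$ in block $v$, keep the decoders that give the same outputs as $\pi$ on $X_{T_1},\dots,X_{T_{v-1}}$. Let $h_t$ be the weighted majority of their next outputs when the next point is $X_t$, with ties resolved to $0$. For fixed $(T,\pi)$, the bit $h_t$ is $\mathcal F_{t-1}$-measurable.

*Approximation.* Fix the data, $\tau$ and $g$. Write $H_j=H_j(\tau)$, $m=\lfloor\tau/4^j\rfloor$ and $\ell_T=\ell(g;X_{T_1},\dots,X_{T_m})$. Define $\Gamma_j$ by drawing $T$ as before, and then conditioning $\pi$ on reproducing $g$ at these $m$ points. Then

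$$
\mathrm{KL}(\Gamma_j\|\Pi_j)\le H_j\qquad\text{and}\qquad\mathbb E_{\Gamma_j}\sum_{t\le\tau}|h_t-g(X_t)|\le4^jH_j. \tag{B.5}
$$

The first bound holds because the divergence equals $(\log2)\,\mathbb E_T\ell_T$.

For the second bound, each error at a sampled time at least halves the weight of the decoders that agree with $g$. There are thus at most $\ell_T$ such errors. Under $\Gamma_j$, the values of $h$ on block $v\le m$ depend only on $T_1,\dots,T_{v-1}$. The expected number of errors on that block is therefore $4^j$ times the probability of an error at $T_v$. The final incomplete block adds fewer than $4^j$ errors.

*Concentration.* Let $\xi_t=\pm(\nu_t-Z_t)$, with one sign for all $t$. Let $h\sim\Pi_j$, and either $h'=0$ or $h'\sim\Pi_{j+1}$ independently. By Hoeffding's lemma,
$$
\mathbb E_{h,h'}\exp\Big\{2^{-j}\sum_{t\le\tau}(h_t-h'_t)\xi_t-\frac{4^{-j}}8\sum_{t\le\tau}(h_t-h'_t)^2\Big\}
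$$
is a non-negative supermartingale in $\tau$ that starts at one. There are four such processes for each $j$. By Ville's inequality, with probability at least $1-\sum_j\delta_j$, each stays below its threshold $e^{\lambda_j}$ at all times.

Work on this event, and put $\bar h^j_t=\mathbb E_{\Gamma_j}h_t$. We use the inequality $\mathbb E_\Gamma f\le\mathrm{KL}(\Gamma\|\Pi)+\log\mathbb E_\Pi e^f$, which holds for every $\Gamma$. Take $\Gamma=\Gamma_j\otimes\Gamma_{j+1}$, and note that $(h_t-h'_t)^2\le|h_t-g(X_t)|+|h'_t-g(X_t)|$. By (B.5),
$$
\sum_{t\le\tau}(\bar h_t^j-\bar h_t^{j+1})\xi_t\le2^j\Big(\frac98H_j+\frac32H_{j+1}+\lambda_j\Big).
$$
Taking $\Gamma=\Gamma_k$ and $h'=0$ gives
$$
\sum_{t\le\tau}\bar h_t^k\xi_t\le2^k(H_k+\lambda_k)+\frac\tau{2^{k+3}}.
$$
Finally, (B.5) gives $\sum_{t\le\tau}(g(X_t)-\bar h_t^i)\xi_t\le4^iH_i$.

Add the last two bounds to the first, summed over $j=i,\dots,k-1$. Apart from the term $4^iH_i$, each $2^jH_j$ has coefficient at most $9/8+3/4<2$. Together with the trivial bound $\tau$, this gives (3).

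**(2)** Let $\rho=\tau/D$, $b=4^j\le\rho$ and $m=\lfloor\tau/b\rfloor\ge D_K$. Fix $T$, put $U_v=X_{T_v}$, and let $Q_v$ be the law of the regime containing $T_v$.

As in Berbee (1979), couple $U_v$ maximally with $U'_v\sim Q_v$, conditionally on $U_1,\dots,U_{v-1}$, using fresh randomness for each $v$. The conditional law of $U'_v$ given all earlier variables is $Q_v$, so the $U'_v$ are independent.

If $T_{v-1}$ and $T_v$ are in the same regime, then (R2) and convexity of total variation give $\mathbb P(U_v\ne U'_v)\le A(T_v-T_{v-1})^{-\kappa}$. At most $K$ indices $v$ are not of this form. Lemma A.2 therefore applies with
$$
\mu=\sum_{v=2}^m\min\{1,A(T_v-T_{v-1})^{-\kappa}\}.
$$
A gap $T_v-T_{v-1}$ is less than $2b$, and it equals $s$ with probability at most $s/b^2$. Since $\kappa<2$, we get $\mathbb E_T\mu\le Cmb^{-\kappa}$.

Choose $\gamma=(\kappa-1)/(2\kappa)\in(0,1/4)$, so that $\kappa(1/2-\gamma)=1/2$. Lemma A.2 and Jensen's inequality yield

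$$
\mathbb E H_j(\tau)\le C\big\{D(\rho/b)^\gamma+\tau\,b^{-1-\kappa(1-\gamma)}\big\}. \tag{B.6}
$$

In (3), use the given $k$ and the largest $i$ with $4^{i(1-\gamma)}\le\rho^{1/2-\gamma}$. Then $0\le i\le k$ and $4^{-i\kappa(1-\gamma)}\le C\rho^{-1/2}$. By (B.6) and summation of geometric series,
$$
4^i\,\mathbb EH_i\le C\big\{D\rho^\gamma4^{i(1-\gamma)}+\tau4^{-i\kappa(1-\gamma)}\big\}\le C\sqrt{\tau D},
$$
$$
\sum_{j=i}^k2^j\,\mathbb EH_j\le C\big\{D\rho^\gamma2^{k(1-2\gamma)}+\tau4^{-i\kappa(1-\gamma)}\big\}\le C\sqrt{\tau D}.
$$
Also $\tau2^{-k}\le2\sqrt{\tau D}$. This proves Part (2). ∎

### B.3 Proof of Theorem 4.2

**(1)** Work on the event in Theorem 4.1(1), and fix $\tau$ and $g$. If the check has not been passed by time $\tau$, then $\nu_s=0$ for all $s\le\tau$. Otherwise, let $t\le\tau$ be the last time at which it was passed. Then
$$
\sum_{s\le\tau}g(X_s)\nu_s=\sum_{s\le t}g(X_s)\nu_s\le\sum_{s<t}g(X_s)Z_s+1+\Omega_t\le\alpha\max\{N_\tau(g),\theta\tau\}.
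$$
This implies (1).

**(2)** Write $D=D_K$. We have $\sum_j\delta_j\le\delta/2$ and $\lambda_j\le C(1+|j-j_*|)$. For $D\le t\le n$, the index $k$ in Theorem 4.1(2) satisfies $k\le j_*$, $2^k\le\sqrt t$ and $4^{j_*-k}\le4n/t$. Hence
$$
\mathbb E\,\Omega_t\le C\sqrt{tD}\,\log(en/t).
$$
For $t<D$, the same bound follows from $\Omega_t\le t$.

Let $p_t=1-F(\hat q_t)$ be the true miscoverage rate of the candidate, so that $\nu_t\le p_t$. Under (R1) the scores are IID. The mean and variance of a uniform order statistic give $\mathbb E|p_t-\eta_t|\le2/\sqrt t$. This includes the case $\hat q_t=\infty$, where $p_t=0$ and $\eta_t<1/t$. The process
$$
G_t=1+2\Omega_t+\sum_{s\le t}|p_s-\eta_s|
$$
is therefore non-decreasing, with $\mathbb EG_t\le C\sqrt{tD}\log(en/t)$.

On the range $n2^{-i-1}<t\le n2^{-i}$, we have $\theta t\Delta_t\ge\theta C_0\sqrt{nD}\,2^{-(i+1)/4}$. Markov's inequality at the last integer of each range gives

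$$
\mathbb P(\exists t\le n:G_t>\theta t\Delta_t)\le\frac C{\theta C_0}\sum_{i\ge0}(i+1)2^{-i/4}\le\frac\delta2 \tag{B.7}
$$

for large $C_0$.

Assume that the event in (B.7) does not occur and that the confidence sequence holds. This has probability at least $1-\delta$. Let $t\le n$. If $\Delta_t>\alpha$, the candidate is $\mathbb R$, and so is the issued set. Otherwise $\eta_s\le\eta_t=\alpha-\Delta_t$ for all $s\le t$. For every $g$,
$$
\sum_{s<t}g(X_s)Z_s+1+\Omega_t\le\eta_tN_t(g)+G_t\le(\alpha-\Delta_t)N_t(g)+\Delta_t\theta t\le\alpha\max\{N_t(g),\theta t\}.
$$
So (4) is passed. The issued sets equal the candidates, and
$$
nL_n=\sum_{t\le n}|p_t-\alpha|\le G_n+\sum_{t\le n}\Delta_t\le5C_0\sqrt{nD}.\qquad∎
$$

### B.4 Proof of Theorem 4.3

We have $L_n\ge n^{-1}\sum_{t\le n}(\alpha-\nu_t)$. Either alternative in Theorem 3.1 therefore gives $L_n\ge c\min\{1,\sqrt{D_K/n}\}$. Since $\delta<1/4$, the lower bound follows.

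If $D_K\le n$, the upper bound is Theorem 4.2. Otherwise, permanent abstention is valid and has $L_n=\alpha$. ∎

### B.5 Proof of Proposition 4.1

Part (1) follows from the argument for Theorem 4.2(1), with $Z_s$ in place of $\nu_s$ and $\Omega_t=0$.

For Part (2), let $\tilde Z_s\ge Z_s$ be the miss indicator of the candidate, and put $Z_s^\circ=\mathbb 1\{F(R_s)>1-\eta_s\}$. With $p_s$ as in Appendix B.3, we have $\mathbb E|\tilde Z_s-Z_s^\circ|=\mathbb E|p_s-\eta_s|\le2/\sqrt s$. Define the non-decreasing process
$$
G_t=1+\max_{u\le t,\ g\in\mathcal G}\Big|\sum_{s\le u}g(X_s)(Z_s^\circ-\eta_s)\Big|+\sum_{s\le t}\big(|\tilde Z_s-Z_s^\circ|+|p_s-\eta_s|\big).
$$

Given the features, the variables $Z_s^\circ-\eta_s$ are independent and centred. The patterns $s\mapsto g(X_s)\mathbb 1\{s\le u\}$ have VC dimension at most $D_1+1$. Indeed, if they shatter a set of times, those equal to $1$ at its last element show that $\mathcal G$ shatters the features at the remaining times. By (F3), $\mathbb EG_t\le C\sqrt{tD_1}$.

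Moreover, $\sum_{s<t}g(X_s)Z_s+1\le\eta_tN_t(g)+G_t$ for every $g$. The argument from (B.7) onwards now applies with $D=D_1$. ∎
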